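# Network Identification at Finite Precision: A Sharp Round–Precision Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** One exact steady-state measurement can determine the graph of a diffusively coupled network. We ask how many bits of precision are needed when the experiments may be chosen adaptively. We consider $n$ linear agents with known gains in $[1/n,n]$, inputs of norm at most one, worst-case measurement errors, and deterministic schemes that must succeed on every graph. We show that $t$ successive experiments with $O(n^{2^t/(2^t-1)})$ bits always suffice. For each fixed $t$, we then construct gains within $1/n$ of one for which this order is necessary, even if each round contains any fixed number of experiments. The worst-case precision is therefore $\Theta(n^2),\Theta(n^{4/3}),\Theta(n^{8/7}),\dots$ for $1,2,3,\dots$ rounds. The upper bound extends to nonlinear networks whose steady-state maps vanish at the origin and satisfy derivative bounds.

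## I. Introduction

A natural way to learn who interacts with whom in a multi-agent system is to apply a constant input and record where the outputs settle. Sharf and Zelazo [1] showed that, for a broad class of passive networks, one such experiment can be enough. They call an input an *indication vector* if different graphs respond to it differently. Its *separation index* is the least distance between two responses, and it controls the tolerable measurement error. For linear agents, their estimate of this index for a random input carries a factor $2^{-n^2}$, so it asks for about $n^2$ correct bits from each sensor. Counting graphs shows only that $\Omega(n)$ bits are needed.

The sequel [2] recovers weighted graphs from about $n$ experiments and proves lower bounds on running time. In a related model, Amsel et al. [3] learn a matrix from a finite family $\mathcal F$ using $\tilde O(\sqrt{\log|\mathcal F|})$ exact matrix–vector products. They repeatedly prune a list of candidates, as we do. Trade-offs between rounds and the number of queries are known for low-rank matrix sensing [4] and graph connectivity [5]. To our knowledge, no earlier work determines the precision needed for a bounded number of adaptive steady-state experiments.

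We find that this precision is governed by one recursion. Measured with $p$ bits, an experiment reduces an uncertainty of $r^2$ bits about the graph to one of about $(r^2/p)^2$ bits, and on suitable networks it can do no better. Put
$$\alpha_t=\frac{2^t}{2^t-1}.$$
For deterministic schemes with unit-bounded inputs and worst-case errors, we prove the following.

i) For linear networks with known gains in $[1/n,n]$, $t$ experiments with $22n^{\alpha_t}$ bits identify the graph. The same order suffices for a class of smooth nonlinear networks.

ii) For fixed $t$ and $k$, there are linear networks with nearly unit gains on which $t$ rounds of $k$ experiments need $\Omega(n^{\alpha_t})$ bits.

iii) In particular, there are networks on which every unit input has separation index $2^{-\Omega(n^2)}$. The quadratic exponent in [1] is thus unavoidable, although one further adaptive experiment lowers it to $4/3$.

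iv) In the worst case over the gains, $(1+o(1))\log\log n$ experiments are necessary and sufficient at a precision of $44n$ bits.

Section II recalls the model and three tools, and Section III states the problem. Sections IV and V prove the upper and lower bounds, which Section VI compares. The main technical construction is in the appendix.

*Notations.* Logarithms are binary and $[m]=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The entrywise and Kronecker products are $\circ$ and $\otimes$. The all-ones vector and matrix are $\mathbf 1$ and $\mathbf J$. The rows of $W$ indexed by a set $\mathcal S$ form the matrix $W_{\mathcal S}$. Graphs are simple, with vertex set $[n]$, $n\ge2$, and incidence matrix $\mathcal E_{\mathcal G}$.

## II. Steady-States and Combinatorial Tools

### A. The Steady-State Equation

Consider the network
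$$\dot x_i=-a_ix_i+\sum_{j\sim i}b_{ij}(x_j-x_i)+\mathrm w_i,\qquad y_i=x_i. \tag{1}$$
As in [1], the gains $a_i>0$ and $b_{ij}=b_{ji}>0$ are known for all agents and all pairs, and only the graph $\mathcal G$ is unknown. Let $A$ and $B$ be the diagonal matrices of agent gains and edge gains. Under a constant input $\mathrm w$, the output converges to
$$\mathrm y_{\mathcal G}(\mathrm w)=N_{\mathcal G}^{-1}\mathrm w,\qquad N_{\mathcal G}=A+\mathcal E_{\mathcal G}B\mathcal E_{\mathcal G}^T.$$
The separation index is $\varepsilon(\mathrm w)=\min_{\mathcal G\ne\mathcal H}\|\mathrm y_{\mathcal G}(\mathrm w)-\mathrm y_{\mathcal H}(\mathrm w)\|$.

### B. Three Tools

The first tool is the classical maximal-volume, or Auerbach, basis. The second is proved in the same way.

**Lemma 1.** *A finite family of vectors of rank $e$ contains $e$ members such that every member is a linear combination of them with coefficients in $[-1,1]$.*

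*Proof.* Choose $e$ members spanning the largest volume and apply Cramer's rule. ∎

**Lemma 2.** *For every real square matrix $Q$, there is a $0/1$ matrix $X$ such that $Q+X$ has an inverse with all entries in $[-2,2]$.*

*Proof.* The polynomial $\det(Q+X)$ is nonzero and affine in each entry of $X$, so it does not vanish on all $0/1$ matrices. Choose one that maximizes its absolute value. Flipping entry $(i,j)$ multiplies the determinant by $1\pm[(Q+X)^{-1}]_{ji}$, and this factor must lie in $[-1,1]$. ∎

**Lemma 3** (Frankl–Wilson [6]). *Let $\pi$ be a prime. Any family of more than $\binom{4\pi}{\pi-1}$ subsets of $[4\pi]$, each of size $2\pi-1$, contains two sets that meet in exactly $\pi-1$ points.*

## III. Motivation and Problem Formulation

An edge with a tiny gain is hard to detect for trivial reasons. We exclude this possibility.

**Assumption 1.** All gains $a_i$ and $b_{ij}$ lie in $[1/n,n]$.

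Amplifying the input has the same effect as improving the sensors, so we also normalize the inputs.

**Definition 1.** A *$(t,k,p)$-scheme* for given gains is a deterministic procedure with $t$ rounds. In each round it uses all earlier measurements to select $k$ inputs of norm at most one. For each selected input $\mathrm w$, it receives a vector within $2^{-p}$ of $\mathrm y_{\mathcal G}(\mathrm w)$. It must finally output $\mathcal G$, for every graph and all admissible errors.

A unit vector with $\varepsilon(\mathrm w)>2^{1-p}$ gives a $(1,1,p)$-scheme, through the look-up table of [1].

**Problem 1.** Find the least integer $p^\star(n,t,k)$ for which every network satisfying Assumption 1 has a $(t,k,p^\star)$-scheme.

We place no restriction on computation time.

## IV. Identification by Adaptive Experiments

We relax the notion of an indication vector, and ask only that each response leave a short list of candidates.

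**Proposition 1.** *Let Assumption 1 hold and let $p\ge22n$. Let $\mathfrak G$ be a nonempty family of at most $2^h$ graphs, and put $\rho=\lfloor2h/p\rfloor$. There is a unit vector $\mathrm w$ such that, for every $\mathcal G\in\mathfrak G$, at most $2^{\rho^2}$ graphs $\mathcal H$ satisfy*
$$\|\mathrm y_{\mathcal G}(\mathrm w)-\mathrm y_{\mathcal H}(\mathrm w)\|\le2^{1-p}. \tag{2}$$

*Proof.* Let $\mathcal U$ be the set of columns of all matrices $N_{\mathcal H}-N_{\mathcal G}$. A column is determined by its position and the signs of its off-diagonal entries, so $|\mathcal U|\le n3^n$. Put $\theta=n^{-6}$ and $\eta=8n^{5/2}2^{-p}$. Call a sequence in $\mathcal U$ *separated* if each term is at distance at least $\theta$ from the span of the preceding terms.

Fix $\mathcal G$ and a separated sequence $u_1,\dots,u_{\rho+1}$. Since $\|N_{\mathcal G}\|\le2n^2$, each vector $N_{\mathcal G}^{-1}u_i$ is at distance at least $\theta/(2n^2)$ from the span of its predecessors. For a standard Gaussian vector $z$, successive conditioning gives
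$$\mathbb P\big(|u_i^TN_{\mathcal G}^{-1}z|\le\eta\text{ for all }i\big)\le(2n^2\eta/\theta)^{\rho+1}.$$
As $p\ge22n$, the union of these events over all $\mathcal G\in\mathfrak G$ and all separated sequences has probability at most
$$2^h\big(16n^{23/2}3^n2^{-p}\big)^{\rho+1}\le2^h\big(2^{-p/2}/4\big)^{\rho+1}\le1/4.$$
Also $\mathbb P(\|z\|>2\sqrt n)\le1/4$. Choose $z\neq0$ outside all these events, and set $\mathrm w=z/\|z\|$.

Now fix $\mathcal G\in\mathfrak G$. For $\mathcal H$ satisfying (2), put $\Delta_{\mathcal H}=N_{\mathcal H}-N_{\mathcal G}$. The identity $\Delta_{\mathcal H}\mathrm y_{\mathcal G}=N_{\mathcal H}(\mathrm y_{\mathcal G}-\mathrm y_{\mathcal H})$ shows that each column $u$ of $\Delta_{\mathcal H}$ satisfies $|u^TN_{\mathcal G}^{-1}z|\le\eta$. A maximal separated sequence, drawn from the columns of all these matrices together, therefore has at most $\rho$ terms. Let $P$ be the orthogonal projection onto its span. By maximality and the symmetry of $\Delta_{\mathcal H}$,
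$$\|\Delta_{\mathcal H}-P\Delta_{\mathcal H}P\|_F\le2\sqrt n\,\theta. \tag{3}$$

The matrices $Z$ with $Z=PZP$ form a space of dimension at most $\rho^2$. Apply Lemma 1 to the functionals $Z\mapsto Z_{ij}$, $i<j$, on this space. It selects $e\le\min\{\rho^2,\binom n2\}$ pairs.

Suppose $\mathcal H$ and $\mathcal H'$ satisfy (2) and agree on the selected pairs. By (3), the selected entries of $P(N_{\mathcal H}-N_{\mathcal H'})P$ are at most $4\sqrt n\,\theta$ in absolute value. Lemma 1 and (3) then bound every off-diagonal entry of $N_{\mathcal H}-N_{\mathcal H'}$ by $4(e+1)\sqrt n\,\theta<1/n$. Hence $\mathcal H=\mathcal H'$, and at most $2^e$ graphs satisfy (2). ∎

**Theorem 1.** *Under Assumption 1, a $(t,1,p)$-scheme exists whenever $p\ge22n^{\alpha_t}$.*

*Proof.* In each round, apply Proposition 1 to the family of graphs consistent with the earlier measurements. Every graph that survives the round satisfies (2), with $\mathcal G$ the true graph. So at most $2^{\rho_\tau^2}$ graphs remain after $\tau$ rounds, where
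$$\rho_0=n,\qquad\rho_{\tau+1}=\lfloor2\rho_\tau^2/p\rfloor.$$
By induction $2\rho_t/p\le(2n/p)^{2^t}$. Since $p>2n^{\alpha_t}$, this gives $\rho_t<1$, so one graph remains. ∎

For nonlinear networks, the steady-state equation [1], [2] is
$$\psi(\mathrm y)+\mathcal E_{\mathcal G}\,g(\mathcal E_{\mathcal G}^T\mathrm y)=\mathrm w, \tag{4}$$
where $\psi_i$ is the inverse steady-state map of agent $i$ and $g_{ij}$ is the coupling function. We linearize it, as in [2].

**Corollary 1.** *Suppose the known functions $\psi_i,g_{ij}$ are $C^2$ and vanish at zero, with first derivatives in $[1/n,n]$ and second derivatives in $[-n,n]$. Then $t$ adaptive measurements of solutions of (4), with $O(n^{\alpha_t})$ bits, determine $\mathcal G$.*

*Proof.* Define $N_{\mathcal G}$ using the derivatives at zero. For the input $\sigma\mathrm w$ with $\|\mathrm w\|\le1$, strong monotonicity gives a unique solution $\mathrm y$, and $\|\mathrm y\|\le n\sigma$. By Taylor's theorem, each entry of $N_{\mathcal G}\mathrm y-\sigma\mathrm w$ is at most $n^2\|\mathrm y\|^2$ in absolute value. Thus $\|\mathrm y/\sigma-N_{\mathcal G}^{-1}\mathrm w\|\le n^6\sigma$.

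Take $p=22n^{\alpha_t}$ and $\sigma=2^{-p-1}n^{-6}$. Measuring $\mathrm y$ with $2p+2+6\log n$ bits gives $N_{\mathcal G}^{-1}\mathrm w$ to within $2^{-p}$, so Theorem 1 applies. ∎

## V. Networks That Resist Adaptive Experiments

We now state the main result.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $n\ge2$ and $t,k,p\ge1$ be integers with*
$$c^t\,n\log^4n\;\le\;p\;\le\;\Big(\frac{n}{c^tk^4}\Big)^{\alpha_t}. \tag{5}$$
*Then there are rational gains with $a_i=1$ and $|b_{ij}-1|\le1/n$ for which no $(t,k,p)$-scheme exists. This holds even if the graph is known to be connected.*

The proof is a round-elimination argument, a pattern familiar from communication complexity [7]. After seeing the first inputs, we fix most of the graph so that the responses nearly vanish in $r$ directions. Interactions among these directions are then invisible, and they form a smaller copy of the original problem. The difficulty is that the gains must be fixed before any input is seen.

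### A. Silencing Many Directions at Once

In the next statement, $\Gamma$ is a fixed table of weak couplings. The matrix $\Theta$, chosen after the input $W$ is known, switches them on with either sign.

**Proposition 2.** *There is an absolute constant $c_0\ge4$ with the following property. Let $q,r,p$ be positive integers, let $\lambda\ge c_0\log n$ be an even integer, and put $\gamma=2^{-\lambda}$ and $\mu=2000q^2$. Suppose that $r\lambda^4\le p$ and $\mu\sqrt{rp}\le n$. Then there exist:*

- *positive integers $m\le\mu\sqrt{rp}$ and $s\le m/r$;*
- *disjoint sets $\mathcal K_{\delta,i}\subset[m]$ of equal size, called cells, for $\delta\in[2q+1]$ and $i\in[r]$;*
- *a symmetric rational matrix $\Gamma\in[0,\gamma]^{m\times m}$ that vanishes on every $\mathcal K_{\delta,i}\times\mathcal K_{\delta,i'}$;*

*such that the following holds. For every symmetric $E$ with $\|E\|\le\gamma^8$ and every $W\in\mathbb R^{m\times q}$, there are a symmetric $\Theta\in\{0,\pm1\}^{m\times m}$, an index $\delta$, and $\Phi\in\mathbb R^{m\times r}$ with*
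$$\|\Phi^T(I-E-\Gamma\circ\Theta)^{-1}W\|_F\le2^{-p}\|W\|_F. \tag{6}$$
*Column $i$ of $\Phi$ has exactly $s$ nonzero entries. They equal $\pm s^{-1/2}$ and lie in $\mathcal K_{\delta,i}$.*

We prove Proposition 2 in the appendix. The size $m\approx\sqrt{rp}$ means that about $m^2$ switches cancel $p$ bits in each of $r$ directions.

### B. Eliminating a Round

It is convenient to work with sign matrices before passing to graphs. Let $d=4^\tau m$. Let $C$ be a nonnegative symmetric $d\times d$ matrix with all row sums equal to $d$, and let $0<\kappa\le1/(4d)$. Let $E$ be a symmetric $m\times m$ matrix with $\|E\|\le1/4$. For symmetric $X$ with entries in $[-1,1]$, put
$$S_X=I-E\otimes I_{4^\tau}-\kappa\,C\circ X.$$
Then $\|\kappa\,C\circ X\|\le1/4$ and $\|S_X^{-1}\|\le2$.

**Definition 2.** In the *$\tau$-round game* $(C,\kappa,E)$, a deterministic player submits a matrix $W\in\mathbb R^{d\times k}$ in each round and receives a reply. The game is *$\epsilon$-ambiguous* if, for every player, the replies can be chosen to be consistent with two different symmetric matrices $X\in\{\pm1\}^{d\times d}$. Here *consistent* means that each reply is within $\epsilon\|W\|_F$ of $S_X^{-1}W$ in the Frobenius norm.

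Fix $n,t,k$, and set
$$q=4^tk,\qquad\mu=2000q^2,\qquad\lambda_\tau=16^\tau\lceil c_0\log n\rceil,\qquad\gamma_\tau=2^{-\lambda_\tau}.$$

**Proposition 3.** *Suppose the integer $p$ satisfies*
$$n\lambda_t^4\le p,\qquad5\cdot4^t\mu^2p^{1-2^{-t}}\le n. \tag{7}$$
*For each $0\le\tau\le t$ there is a positive integer $m_\tau\le\mu^2p^{1-2^{-\tau}}$ with the following property, where $d_\tau=4^\tau m_\tau$. For every rational $\kappa\in[1/n,1/(4d_\tau)]$, there is a symmetric rational $d_\tau\times d_\tau$ matrix $C$, with row sums $d_\tau$ and entries within $1/n$ of one, such that the $\tau$-round game $(C,\kappa,E)$ is $8^\tau2^{-p}$-ambiguous whenever $\|E\|\le\gamma_\tau^8$.*

*Proof.* For $\tau=0$, take $m_0=1$ and $C=[1]$. There are no queries, so both $X=[1]$ and $X=[-1]$ are consistent.

For $\tau\ge1$, apply Proposition 2 with $r=m_{\tau-1}$ and $\lambda=\lambda_\tau$. Its hypotheses follow from (7), because $r\le n$ and $\mu\sqrt{rp}\le\mu^2p^{1-2^{-\tau}}$. Let $m_\tau=m$, $f=4^{\tau-1}$ and $\kappa'=4s\kappa$. Since $sr\le m$, we have $\kappa'd_{\tau-1}\le\kappa d_\tau\le1/4$. The induction hypothesis for $\kappa'$ gives a matrix $C'$, which we split into $f\times f$ blocks $C'_{ii'}$.

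*The gains.* Let $\xi=(1,1,-1,-1)^T$ and $\zeta=(1,-1,1,-1)^T$. The vectors $\xi$, $\zeta$ and $\xi\circ\zeta$ are all orthogonal to $\mathbf 1$. Call $(j,j')\in[m]^2$ *inner* if it lies in some $\mathcal K_{\delta,i}\times\mathcal K_{\delta,i'}$. Define $C$ through its $4f\times4f$ blocks:
$$C_{jj'}=\begin{cases}\mathbf J_4\otimes C'_{ii'}&\text{if }(j,j')\in\mathcal K_{\delta,i}\times\mathcal K_{\delta,i'},\\[2pt]\mathbf J_4\otimes\mathbf J_f+\dfrac{\Gamma_{jj'}}{4\kappa}\,\xi\xi^T\otimes I_f&\text{if }(j,j')\text{ is not inner}.\end{cases}$$
The entries are within $1/n$ of one, as $\gamma_\tau/(4\kappa)\le1/n$. The row sums equal $d_\tau$, because $\xi\perp\mathbf 1$, the cells have equal size, and every row of $C'$ has mean one. Note that $C$ depends on neither $E$ nor the player.

*The remaining candidates.* Let $W_1$ be the first query, and let $\Omega=I_m\otimes\frac12\mathbf 1_4\otimes I_f$, which has orthonormal columns. Reshape the $mf\times k$ matrix $\Omega^TW_1$ into an $m\times fk$ matrix, and pad it with zeros to $q$ columns. For this matrix and $E$, Proposition 2 provides $\Theta$ and $\Phi$. Put
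$$R=(I-E-\Gamma\circ\Theta)^{-1},\qquad\Psi=\Omega(\Phi\otimes I_f).$$
To each symmetric $X'\in\{\pm1\}^{rf\times rf}$, associate the symmetric sign matrix $X$ with blocks
$$X_{jj'}=\begin{cases}s\,\Phi_{ji}\Phi_{j'i'}\,\mathbf J_4\otimes X'_{ii'}&\text{if }\Phi_{ji}\Phi_{j'i'}\ne0\text{ for some }i,i',\\ \Theta_{jj'}\,\xi\xi^T\otimes\mathbf J_f&\text{if }(j,j')\text{ is not inner and }\Theta_{jj'}\ne0,\\ \zeta\zeta^T\otimes\mathbf J_f&\text{otherwise}.\end{cases}$$
Pairs of the first kind are inner, and the map $X'\mapsto X$ is injective. Let $S_0$ be obtained from $S_X$ by setting the blocks of $X$ of the first kind to zero. Then $S_0$ does not depend on $X'$, $\|S_0^{-1}\|\le2$, and
$$S_X=S_0-\Psi T\Psi^T,\qquad T=\kappa'C'\circ X',\qquad\|T\|\le1/4. \tag{8}$$

For a block of the second kind,
$$\kappa\,C_{jj'}\circ X_{jj'}=\Theta_{jj'}\big(\kappa\,\xi\xi^T\otimes\mathbf J_f+\tfrac14\Gamma_{jj'}\,\mathbf J_4\otimes I_f\big),$$
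which multiplies every vector $\mathbf 1_4\otimes z$ by $\Gamma_{jj'}\Theta_{jj'}$. For a block of the third kind, $C_{jj'}\circ X_{jj'}$ annihilates these vectors. For the first and third kinds, $\Gamma_{jj'}\Theta_{jj'}=0$. It follows that $S_0\Omega=\Omega(R^{-1}\otimes I_f)$. By symmetry and (6),
$$\|\Psi^TS_0^{-1}W_1\|_F\le2^{-p}\|W_1\|_F,\qquad\Psi^TS_0^{-1}\Psi=(\Phi^TR\Phi)\otimes I_f. \tag{9}$$

*The first round.* Reply with $S_0^{-1}W_1$. By (8), its error is $S_X^{-1}\Psi T\Psi^TS_0^{-1}W_1$. By (9), this has Frobenius norm at most $2^{-p}\|W_1\|_F$, for every $X'$.

*The later rounds.* Put $E'=I-(\Phi^TR\Phi)^{-1}$ and $\Lambda=(I-E')\otimes I_f$. The columns of $\Phi$ are orthonormal, so the eigenvalues of $\Phi^TR\Phi$ lie between the extreme eigenvalues of $R$. Hence
$$\|E'\|\le\|E+\Gamma\circ\Theta\|\le2n\gamma_\tau\le\gamma_\tau^{1/2}=\gamma_{\tau-1}^8.$$
The $(\tau-1)$-round game $(C',\kappa',E')$ is therefore $8^{\tau-1}2^{-p}$-ambiguous. Its system matrix is $\Lambda-T$.

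Given a later query $W$, put
$$W'=\Lambda\Psi^TS_0^{-1}W,\qquad Y=S_X^{-1}W,\qquad Y'=\Psi^TY.$$
By (8), $Y=S_0^{-1}(W+\Psi TY')$. Multiplying by $\Lambda\Psi^T$ and using (9) gives $\Lambda Y'=W'+TY'$. Thus
$$Y'=(\Lambda-T)^{-1}W',\qquad Y=S_0^{-1}\big(W+\Psi(\Lambda Y'-W')\big). \tag{10}$$
We answer $W$ by submitting $W'$ to the smaller game and substituting its reply for $Y'$ in the second formula. Neither step depends on $X'$, so this defines a deterministic player of the smaller game. Choose the replies in that game to be consistent with two matrices $X'$.

We have $\|W'\|_F\le\frac52\|W\|_F$, and the substitution amplifies errors by at most $\frac52$. Since $(5/2)^2<8$, all our replies are consistent, at tolerance $8^\tau2^{-p}$, with the two corresponding matrices $X$. ∎

### C. From Sign Matrices to Graphs

The last step uses the standard correspondence between signings and two-fold covers of a graph [8].

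*Proof of Theorem 2.* If $c$ is large enough, (5) implies (7) with $2p$ in place of $p$. Apply Proposition 3 with this precision and $\tau=t$. Then $d=d_t\le n/5$, so we may take $\kappa=1/D$ with $D=n-d+1$. Let $C$ be the resulting matrix.

Name $2d$ of the agents $v^+,v^-$, for $v\in[d]$, and call the other $n-2d$ agents hubs. Give each pair $\{u^\pm,v^\pm\}$ of distinct agents the gain $C_{uv}$, for all choices of signs. Let all other gains equal one. For a symmetric sign matrix $X$, define $\mathcal G_X$ as follows.

- Each hub is adjacent to all other agents.
- For $u\ne v$, include $u^+v^+$ and $u^-v^-$ if $X_{uv}=1$, and include $u^+v^-$ and $u^-v^+$ if $X_{uv}=-1$.
- Include $v^+v^-$ exactly when $X_{vv}=-1$.

These graphs are connected and pairwise distinct.

Exchanging every $v^+$ with $v^-$ commutes with $N_{\mathcal G_X}$, so this matrix preserves the even and odd subspaces of the exchange. On the even subspace it does not depend on $X$. On the odd subspace, in the basis $(e_{v^+}-e_{v^-})/\sqrt2$, it equals
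$$(1+n-2d)I+\operatorname{diag}(C\mathbf 1)-C\circ X=D\,S_X,$$
with $E=0$.

Given a scheme, answer the even parts of its inputs exactly. Answer the odd parts by the replies of the game $(C,\kappa,0)$, divided by $D$. Each query has Frobenius norm at most $\sqrt k$. By (5), we have $\sqrt k\le D$ and $3t\le p$. So there are two different graphs for which every measurement error is at most
$$D^{-1}8^t2^{-2p}\sqrt k\le2^{-p}.$$
The scheme is wrong on at least one of them. ∎

## VI. Case Study: Few Rounds and Linear Precision

We compare the two bounds at both ends of the trade-off.

**Corollary 2.** *Fix $k\ge1$ and let $n\to\infty$.*

*i) For each fixed $t$, we have $p^\star(n,t,k)=\Theta(n^{\alpha_t})$.*

*ii) There are networks (1) with $a_i=1$ and $|b_{ij}-1|\le1/n$ for which $\max_{\|\mathrm w\|=1}\varepsilon(\mathrm w)=2^{-\Theta(n^2)}$.*

*iii) The least $t$ with $p^\star(n,t,k)\le44n$ satisfies*
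$$\log\log n-\log\log\log n-O(1)\le t\le\log\log n+O(1).$$

*Proof.* For i), combine Theorem 1 with Theorem 2 at $p=\lfloor(n/(c^tk^4))^{\alpha_t}\rfloor$. This value satisfies (5) for large $n$, because $\alpha_t>1$.

For ii), take this network with $t=k=1$. It has no $(1,1,p)$-scheme, so $\varepsilon(\mathrm w)\le2^{1-p}$ for every unit $\mathrm w$. Conversely, Proposition 1 with $h=\binom n2$ and precision $n^2$ gives a unit $\mathrm w$ with $\varepsilon(\mathrm w)>2^{-n^2}$.

For iii), Theorem 1 applies as soon as $2^t-1\ge\log n$. If instead $t\le\log\log n-\log\log\log n-c'$, then $n^{\alpha_t-1}\ge(\log n)^{2^{c'}}$, while $c^t\le(\log n)^{\log c}$. For a large constant $c'$, the value $p=\lceil c^tn\log^4n\rceil$ therefore satisfies (5), and it exceeds $44n$. ∎

**Remark 1.** As with indication vectors, success is required on every graph, and this matters. Restrict the union bound in Proposition 1 to the true graph and to sequences of length one. It then shows that, for each fixed graph, one random input with $22n$ bits succeeds with probability at least $1/2$.

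**Remark 2.** The gains in Theorem 2 depend on $n,t,k,p$, and the proof uses their small differences from one. We do not claim the lower bound when all gains are exactly equal.

## VII. Conclusion

For any fixed numbers of rounds and experiments, we determined the worst-case precision of deterministic steady-state identification of linear networks, up to a constant factor. Its exponent depends only on the number of rounds. In the worst case, a fixed number of inputs chosen in advance needs $\Theta(n^2)$ bits, while two inputs chosen in succession need $\Theta(n^{4/3})$. It remains open whether the same exponents hold for equal gains, and whether the adaptive upper bound can be attained in polynomial time.

## Appendix

Here we prove Proposition 2. We first make the left side of (6) small by a pigeonhole argument, and then reduce it repeatedly by Newton steps encoded in the switches.

We write $O^*(z)$ for a matrix of norm at most $n^{c_1}z$, where $c_1$ is an absolute constant that does not depend on $c_0$. We take $c_0$ large enough that each of the finitely many such estimates below is at most $\gamma^{-1/2}z$.

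Put $L=5\lambda$. If $|z|\le\eta$, truncating a binary expansion gives digits $x_\ell\in\{0,\operatorname{sgn}z\}$ with
$$\Big|z-\sum_{\ell=1}^Lx_\ell\,\eta2^{-\ell}\Big|\le\eta\gamma^5,$$
and each term of the sum is at most $|z|$ in absolute value. We then say that the couplings $\eta2^{-\ell}$ *represent* $z$.

**Step 1: The layout.** By Bertrand's postulate, choose a prime $\pi\in[16\lambda q,32\lambda q]$. Put
$$s=2\pi L,\qquad g=\lceil\sqrt{rp}\,\rceil,\qquad g'=\lceil2\lambda^{-1}\sqrt{p/r}\,\rceil,$$
so that $\lambda gg'\ge2p$. A *string* is an ordered set of $L$ indices. The index set consists of $2q+1$ disjoint *modules*. Module $\delta$ is the disjoint union of:

- $g$ *pools*, each of $q$ indices;
- for each $i\in[r]$, a cell $\mathcal K_{\delta,i}$ made of $4\pi$ strings;
- for each $i\in[r]$, a *tail* $\mathcal T_{\delta,i}$ made of $g'$ strings.

Since $r\lambda^2\le\sqrt{rp}$, a module has at most
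$$2q\sqrt{rp}+640qr\lambda^2+10\sqrt{rp}+5r\lambda\le657q\sqrt{rp}$$
indices. Hence $m\le\mu\sqrt{rp}\le n$.

Label the elements of $[g]\times[g']$ by $\nu=0,\dots,gg'-1$. In each module, the label $\nu$ thus designates one pool, and one string in every tail. The nonzero entries of the symmetric matrix $\Gamma$ are:

(a) $\gamma$, between a pool index and any index of another module;

(b) $\gamma^4$, between an index of $\mathcal K_{\delta,i}$ and an index of $\mathcal T_{\delta,i}$;

(c) $\gamma^32^{-\ell}$, between the $\ell$-th index of a cell string and any tail index of another module;

(d) $\gamma^{2+\nu/2}2^{-\ell}$, within a module, between an index of the pool designated by $\nu$ and the $\ell$-th index of a tail string designated by $\nu$.

These four classes of pairs are disjoint, and none contains a pair of cell indices.

**Step 2: Normalizing the input.** Let $E$ and $W$ be given. Take a basis matrix of a $q$-dimensional space containing the columns of $W$, and apply Lemma 1 to its rows. We obtain a set $\mathcal S$ of $q$ indices and a factorization $W=\hat WW_{\mathcal S}$, where $\hat W$ has entries in $[-1,1]$ and $\hat W_{\mathcal S}=I$. As $\|W_{\mathcal S}\|_F\le\|W\|_F$, it suffices to achieve
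$$\|\Phi^T(I-E-\Gamma\circ\Theta)^{-1}\hat W\|\le2^{-p}.$$
From now on we write $W$ for $\hat W$.

Apply Lemma 1 again, to the rows of $W$ at the tail indices of all modules that avoid $\mathcal S$. It selects a set $\mathcal S'$ of at most $q$ indices, disjoint from $\mathcal S$. Fix a module $\delta$ that avoids both $\mathcal S$ and $\mathcal S'$. Below, cells, tails and pools are those of module $\delta$.

**Step 3: The directions.** Fix $i$. For each choice of $2\pi-1$ strings of $\mathcal K_{\delta,i}$, add up the corresponding rows of $W$. The sum lies in $[-n,n]^q$, which is covered by at most $\gamma^{-9q}$ cubes of side $\gamma^8$. Moreover,
$$\binom{4\pi}{2\pi-1}\Big/\binom{4\pi}{\pi-1}=\prod_{j=0}^{\pi-1}\frac{2\pi+2+j}{\pi+j}\ge(3/2)^\pi>\gamma^{-9q}.$$
By Lemma 3, two choices whose sums lie in the same cube share exactly $\pi-1$ strings. Let $\varphi_i\in\mathbb R^m$ be the difference of their indicator vectors. It equals $1$ on $\pi$ strings, $-1$ on $\pi$ strings, and $0$ elsewhere. Put $\Phi_0=[\varphi_1,\dots,\varphi_r]$ and $\Phi=\Phi_0/\sqrt s$. Then
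$$\Phi_0^TW=O^*(\gamma^8). \tag{11}$$

We now construct $\Gamma\circ\Theta$ as a sum of symmetric matrices $M_1+M_2+M_3$. Switches that are not mentioned stay at zero.

**Step 4: Supplying the pools with a signal.** For each pool $\mathcal P$, apply Lemma 2 to $W_{\mathcal P}/\gamma$. It gives a $0/1$ matrix $X_{\mathcal P}$ such that
$$Q_{\mathcal P}=W_{\mathcal P}+\gamma X_{\mathcal P}\quad\text{satisfies}\quad Q_{\mathcal P}^{-1}=O^*(\gamma^{-1}).$$
Using couplings (a), let $M_1$ have the block $\gamma X_{\mathcal P}$ in position $(\mathcal P,\mathcal S)$, for every pool $\mathcal P$.

**Step 5: Attaching the tails.** For each $i$, choose a string on which $\varphi_i=1$. Switch on, with positive sign, the couplings (b) between its first index and all of $\mathcal T_{\delta,i}$. By the choice of $\mathcal S'$,
$$\sum_{j\in\mathcal T_{\delta,i}}W_j=\sum_{\sigma\in\mathcal S'}z_{i\sigma}W_\sigma,\qquad|z_{i\sigma}|\le n.$$
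For each $\sigma\in\mathcal S'$, represent $-\gamma^4z_{i\sigma}$ by the couplings (c) between the chosen string and $\sigma$.

These switches define $M_2=O^*(\gamma^4)$. Column $i$ of $M_2\Phi_0$ equals $\gamma^4$ on $\mathcal T_{\delta,i}$, is within $\gamma^8$ of $-\gamma^4z_{i\sigma}$ at each $\sigma\in\mathcal S'$, and vanishes elsewhere. Therefore
$$(M_2\Phi_0)^TW=O^*(\gamma^8). \tag{12}$$

**Step 6: Uniform estimates.** Let $M_3$ come from any setting of the couplings (d) in module $\delta$, so that $M_3=O^*(\gamma^2)$. Put $R=(I-E-M_1-M_2-M_3)^{-1}$, which is symmetric with $\|R\|\le2$. The supports of these matrices give $M_1\Phi_0=M_3\Phi_0=0$. They also give $M_1M_2=0$, because $\mathcal S\cap\mathcal S'=\emptyset$. Applying $R=I+R(E+M_1+M_2+M_3)$ twice, we get
$$\begin{aligned}R\Phi_0&=\Phi_0+M_2\Phi_0+RE\Phi_0+R(E+M_2+M_3)M_2\Phi_0\\&=\Phi_0+M_2\Phi_0+O^*(\gamma^6).\end{aligned} \tag{13}$$
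When $M_3=0$, the remainder is $O^*(\gamma^8)$. Similarly $RW=W+M_1W+O^*(\gamma^2)$. Since $W_{\mathcal S}=I$, every pool satisfies
$$(RW)_{\mathcal P}=Q_{\mathcal P}+O^*(\gamma^2). \tag{14}$$

**Step 7: Successive cancellation.** Let $Z=\Phi_0^TRW$ and $\epsilon_\nu=\gamma^{(15+\nu)/2}$. We show by induction that the couplings (d) with labels below $\nu$ can be set, with the others at zero, so that $\|Z\|\le\epsilon_\nu$. For $\nu=0$ we have $M_3=0$, and (11)–(13) give $Z=O^*(\gamma^8)$, which is enough.

Suppose the claim holds for some $\nu<gg'$, and let $\mathcal P$ be the pool designated by $\nu$. The $r\times q$ matrix
$$U^\star=-\gamma^{-4}ZQ_{\mathcal P}^{-1}=O^*(\epsilon_\nu\gamma^{-5})$$
has entries of absolute value at most $\epsilon_\nu\gamma^{-11/2}=\gamma^{2+\nu/2}$. Represent $U^\star_{ij}$ by the couplings between the designated string of $\mathcal T_{\delta,i}$ and the $j$-th index of $\mathcal P$. The resulting sums form a matrix
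$$U=U^\star+O^*(\gamma^{7+\nu/2})=U^\star+O^*(\epsilon_\nu\gamma^{-1/2}).$$
The increment $\Delta$ of $M_3$ is $O^*(\epsilon_\nu\gamma^{-5})$. The matrix $(\Phi_0+M_2\Phi_0)^T\Delta$ equals $\gamma^4U$ in the columns $\mathcal P$ and vanishes in all other columns.

Let $R^+$ and $Z^+$ be the updated matrices. The identity $R^+=R+R\Delta R^+$, together with (13) for $R$ and (14) for $R^+$, gives
$$\begin{aligned}Z^+&=Z+(R\Phi_0)^T\Delta R^+W\\&=Z+\gamma^4U(R^+W)_{\mathcal P}+O^*(\epsilon_\nu\gamma)\\&=Z+\gamma^4U^\star Q_{\mathcal P}+O^*(\epsilon_\nu\gamma)\;=\;O^*(\epsilon_\nu\gamma).\end{aligned}$$
The implied exponent does not depend on $\nu$, because (13) and (14) hold uniformly in $M_3$. Hence $\|Z^+\|\le\epsilon_\nu\gamma^{1/2}=\epsilon_{\nu+1}$, which completes the induction.

After all $gg'$ steps,
$$\|\Phi^TRW\|\le\|Z\|\le2^{-\lambda gg'/2}\le2^{-p}.$$
By Step 2, this proves (6). ∎
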